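# Only Logit: Black-Box NP-Oracle Algorithms for Sequential Quantal Response Leader-Follower Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex leader-follower games against a logit follower with $2^n$ actions can be solved approximately with an NP oracle. We ask which other noise distributions allow this. Our follower makes $n$ binary decisions in turn and sees a fresh utility shock before each one. Logistic shocks give exactly the usual logit follower. Among i.i.d. shocks with mean zero and finite positive variance, we prove that the logistic law is the only one that admits a polynomial-time NP-oracle algorithm using the utility as a black box. Every other law requires time $2^{\Omega(n/\log n)}$, even at error $\Omega(n)$. It also requires $\Omega(\log n)$ quantifier alternations if the time is polynomial, which is tight for Laplace shocks. For symmetric laws satisfying a regularity condition, the tails determine what happens next. Laws of tail index zero need only $n^{o(1)}$ alternations at constant error, and Gaussian shocks need $O(\log^{3/2}n)$. Any other tail index makes the game PSPACE-complete, even for explicit quadratic utilities. We also give a polynomial-time NP-oracle algorithm for logistic shocks of nonincreasing scales, which covers discounting.

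## KEYWORDS

Leader-follower games; Quantal response; Dynamic discrete choice; NP oracles

## 1 INTRODUCTION

In a quantal response leader-follower game, a leader fixes incentives and a follower maximizes a randomly perturbed utility. The follower often has exponentially many actions. In the citizen science game Avicaching, for example, a bird watcher may visit any subset of $n$ locations.

Li, Fink, Wood, Gomes and Xue [12] showed that convex games of this kind can be optimized with an NP oracle. Their XOR-Game algorithm uses the fact that Gumbel noise turns the follower's expected utility into a log-partition function, to which hashing applies [4, 23]. They expect similar guarantees for many other games, and they leave other noise distributions, such as the Gaussian, for future work.

Their follower has two equivalent descriptions. She may see $2^n$ Gumbel shocks at once, one for each subset. Or she may consider the locations in turn and see one logistic shock before deciding on each. The second description is the standard model of dynamic discrete choice [21], and the equivalence is well known [5]. We adopt the second description and let the shock distribution vary.

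Our main result is that ***among i.i.d. shocks of finite positive variance, only the logistic law lets a black-box NP-oracle algorithm solve the game in polynomial time***. The result applies to every other fixed law, however close to logistic. The table summarizes our bounds at constant error.

| Shock law | Upper bound (polynomial time unless stated) | Lower bound |
|---|---|---|
| Logistic, also with discounting | Randomized, with an NP oracle | |
| Laplace | $O(\log n)$ alternations | $\Omega(\log n)$, black box |
| Gaussian | $O(\log^{3/2}n)$ alternations | $\Omega(\log n)$, black box |
| Uniform, or Student's $t$ with finite variance | Polynomial space | PSPACE-hard, explicit quadratic utility |

The closest earlier hardness results concern games against nature and interactive proofs. These capture PSPACE [17, 22], and they escape the polynomial hierarchy relative to an oracle [1]. Such constructions rely on genuine chance moves. Our model has deterministic transitions and the same fixed shock law at every step. For Gaussian shocks, our upper bound shows that it cannot simulate general interactive proofs unless PSPACE collapses to polylogarithmically many alternations.

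The lower bound therefore uses a different idea. For any non-logistic law, we construct two random sets of actions such that the follower strongly prefers the one that looks smaller to every short certificate. The spread lemma [2, 6] turns this into a switching lemma. The depth reduction follows the random restriction method [8], and one step uses Razborov's encoding argument [19]. Switching at each fixed input under layered random projections also appears in recent work of Mantri [15].

Our NP-oracle algorithm combines perturb-and-MAP [18], Cardell's representation of nested logit [3], and Indyk's use of Nisan's generator [9, 16]. The relation between sequential shocks and nested logit is also studied in [14]. Our alternating algorithm is mirror ascent under relative smoothness [13].

Two limits of scope should be kept in mind. We make no claim about the static probit model with one shock per subset. Also, the main lower bound is for black-box algorithms, a class that includes XOR-Game. Removing that restriction unconditionally would separate P from PSPACE.

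## 2 PRELIMINARIES

We write $\log$ for the binary logarithm, and $H(p)=-p\ln p-(1-p)\ln(1-p)$. Constants may depend on the shock law.

### 2.1 Sequential Quantal Response Model

The follower chooses $x\in\{0,1\}^n$ one bit at a time. She sees the shock $\xi_t$ just before choosing $x_t$, and receives $u(x)+\sum_t\xi_tx_t$. Unless stated otherwise, the shocks are i.i.d. with a fixed law $F$ of mean zero and variance $0<\sigma^2<\infty$. Her continuation value at a prefix $v$ satisfies

$$W(v)=\mathbb E\max\{W(v0),\,W(v1)+\xi\},\qquad W(x)=u(x)\ \text{ for }|x|=n.\tag{1}$$

Let $\operatorname{val}(u)=W(\emptyset)$. This is monotone in $u$ and commutes with adding constants. For a set $S$ of strings, $\operatorname{val}(S)$ is the value of the utility that is $0$ on $S$ and $-\infty$ elsewhere.

If $F$ is logistic with scale $\tau$, the right side of (1) equals $\tau\ln(e^{W(v0)/\tau}+e^{W(v1)/\tau})$. Then $\operatorname{val}(u)=\tau\ln\sum_xe^{u(x)/\tau}$, and $x$ is chosen with probability proportional to $e^{u(x)/\tau}$. For $\tau=1$ this is the follower of [12].

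For general $F$, put

$$Q(p)=F^{-1}(1-p),\qquad h(p)=\int_0^pQ(s)\,ds.$$

Thus $h(p)$ is the most that the follower can collect from a shock by accepting it with probability $p$. The function $h$ is concave, vanishes at $0$ and $1$, and is positive in between. Cauchy–Schwarz gives

$$|h(p)-h(q)|\le\sigma\sqrt{|p-q|}.\tag{2}$$

Differentiating shows that $h$ is a multiple of $H$ exactly when $F$ is logistic.

Since $\mathbb E\max\{A,B+\xi\}=\max_p\{(1-p)A+pB+h(p)\}$, backward induction gives the familiar variational formula (compare [7])

$$\operatorname{val}(u)=\max_\pi\Psi_u(\pi),\qquad \Psi_u(\pi)=\mathbb E_{x\sim\pi}\Big[u(x)+\sum_th(\pi_t)\Big].\tag{3}$$

Here a *policy* $\pi$ is a distribution on $\{0,1\}^n$, and $\pi_t=\Pr_\pi[x_t=1\mid x_{<t}]$.

**Lemma 2.1.** *For any utilities $u_1,\dots,u_M$ on at most $n$ bits,*

$$\operatorname{val}(\max_iu_i)\le\max_i\operatorname{val}(u_i)+\sigma n^{3/4}(\ln M)^{1/4}.$$

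*Proof.* Let $\pi$ be optimal for $u=\max_iu_i$. Let $I$ be an index attaining the maximum at $x\sim\pi$, and put $\pi_t'=\Pr[x_t=1\mid x_{<t},I]$. Applying (3) to each conditional policy gives

$$\mathbb E\Big[u(x)+\sum_th(\pi'_t)\Big]\le\max_i\operatorname{val}(u_i).$$

Pinsker's inequality and the chain rule for mutual information give $\sum_t\mathbb E(\pi_t-\pi_t')^2\le\ln M$. By (2) and Jensen's inequality, $\sum_t\mathbb E|h(\pi_t)-h(\pi'_t)|\le\sigma n^{3/4}(\ln M)^{1/4}$. □

### 2.2 Sequential Quantal Response Leader-Follower Games

The leader chooses $r$ from a box contained in $\{\|r\|_2\le R\}$. The follower's utility is $V_x(r)=\theta(x)^Tr+\phi(x)$, where $\|\theta(x)\|_2\le G$. The leader minimizes

$$L(r)=\operatorname{val}(V(r)),$$

which is convex by (3). A strategy is *$\varepsilon$-optimal* if $L(r)\le\min L+\varepsilon$.

For standard logistic shocks, this is the zero-sum game of [12] up to an additive constant. Subtracting the target mean from $\theta$ gives their distribution matching game.

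The functions $\theta$ and $\phi$ are given by circuits. "Polynomial" means polynomial in $n$, the input length, $G$, $R$, $\max|\phi|$ and $1/\varepsilon$. Our hard instances need only one reward parameter.

**Lemma 2.2.** *Let $\theta(x)=x_1-\frac12$ and $r\in[-R,R]$, and put $A_i=\operatorname{val}(\phi(i,\cdot))$. If $\sigma+2\varepsilon<|A_0-A_1|\le R$, then every $\varepsilon$-optimal $r$ has the sign of $A_0-A_1$.*

*Proof.* We have $2L(r)=A_0+A_1+\mathbb E|r+A_1-A_0+\xi|$. The expectation is at least $|r+A_1-A_0|$, and it is at most $\sigma$ at $r=A_0-A_1$. Hence an $\varepsilon$-optimal $r$ is within $\sigma+2\varepsilon$ of $A_0-A_1$. □

### 2.3 NP Oracles and Alternation

An algorithm is *black-box* if it uses $\phi$ only by evaluating it. Its NP queries may be arbitrary circuits containing any number of gates that evaluate $\phi$. The size of a query counts toward the running time. This allows XOR constraints, other hash functions and replicated copies of the problem.

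A *$d$-alternating algorithm* consists of $d$ alternating blocks of existential and universal quantifiers, followed by a deterministic test. Its time includes the number of quantified bits. It *finds* a strategy if it decides each bit of that strategy, including the sign.

We use two standard facts. Both hold relative to any oracle.

* A promise problem decided with bounded error in randomized time $t$ with an NP oracle can be decided with $O(1)$ alternations in time $\operatorname{poly}(t)$ [11].
* An exponential sum of nonnegative, polynomial-time computable weights can be approximated to inverse-polynomial relative error in deterministic polynomial time with a $\Sigma_2^p$ oracle [23].

We also use the spread lemma.

**Theorem 2.3** (Frankston, Kahn, Narayanan and Park [6]). *There is an absolute constant $K\ge1$ with the following property. Let $\Lambda$ be a random subset of a finite set. Suppose that $|\Lambda|\le\ell$, where $\ell\ge2$, and that $\Pr[S\subseteq\Lambda]\le\delta^{|S|}$ for every $S$. Mark each element independently with probability $\mu\ge K\delta\log\ell$. Then, with probability at least $1/2$, some set in the support of $\Lambda$ is entirely marked.*

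## 3 ONLY LOGIT

**Theorem 3.1** (Lower bound for every non-logistic law). *Suppose that $F$ has mean zero and finite positive variance, and is not logistic. There is $c>0$ such that the following holds for all large $n$ and all $1\le d\le c\log n$. Every black-box $d$-alternating algorithm that finds a $c^dn$-optimal strategy takes time greater than*

$$2^{\,c^dn/\log n}.$$

*This holds with one reward parameter and with $R$ and $\max|\phi|$ of order $n$.*

For constant $d$, the first fact in Section 2.3 shows that a randomized black-box algorithm with an NP oracle needs time $2^{\Omega(n/\log n)}$, even at error $\Omega(n)$. This is close to the cost of enumerating all actions. Taking $d$ to be a small multiple of $\log n$ shows that polynomial time requires $\Omega(\log n)$ alternations.

**Theorem 3.2** (Logistic shocks of nonincreasing scales). *Let the shocks be independent and logistic, with given rational scales $\tau_1\ge\dots\ge\tau_n>0$. Algorithm 1 is black-box, runs in polynomial time with an NP oracle, and returns $\bar r$ with $\mathbb E L(\bar r)\le\min L+\varepsilon$.*

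Equal scales give the setting of [12], so the two theorems together characterize the logistic law. Geometrically decreasing scales describe a follower who discounts the future. Her value is then a nest of $n$ power sums, and an NP oracle still suffices. The perturbations $\hat c$ used by the algorithm are constructed in Section 3.4.

```
Algorithm 1: Optimization with hashed perturbations
Input : r_0 in the leader's box
Params: I = ⌈4GR/ε⌉², η = 2R/(G√I)
for i = 0 to I−1 do
    draw a fresh seed, which defines ĉ(v) for every prefix v
    x ← argmax_x { V_x(r_i) + Σ_t ĉ(x_1…x_t) }      (NP queries)
    r_{i+1} ← projection of r_i − ηθ(x) onto the box
end
return the average of r_0, …, r_{I−1}
```

We first prove two lemmas needed for Theorem 3.1. In Sections 3.1–3.3, $n$ is sufficiently large.

### 3.1 Two Random Sets of Actions

The ratio $h/H$ is continuous and nonconstant on $(0,1)$. Choose rationals $p_A,p_B\in(0,1)$ with $h(p_A)/H(p_A)<h(p_B)/H(p_B)$. We can then choose positive integers $a_0,b_0$ such that $p_Aa_0$ and $p_Bb_0$ are integers and

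$$a_0H(p_A)>b_0H(p_B),\qquad a_0h(p_A)<b_0h(p_B).$$

For an integer $\ell$, put $a=\ell a_0$ and $b=\ell b_0$. Let $\mathcal A$ be the set of $a$-bit strings with $p_Aa$ ones. Let $\mathcal B$ be the set of $b$-bit strings with $p_Bb$ ones. Then

$$|\mathcal A|\ge e^{aH(p_A)}/(a+1),\qquad |\mathcal B|\le e^{bH(p_B)}.$$

Under the uniform policy on $\mathcal B$, $\pi_t$ is the fraction of ones among the last $b-t+1$ bits. It has mean $p_B$ and variance at most $1/(b-t+1)$. By (2) and (3), $\operatorname{val}(\mathcal B)\ge bh(p_B)-O(b^{3/4})$. Hence there are constants $\beta,C_0>0$ such that $\ell\ge C_0\log n$ implies

$$|\mathcal A|\ge n^2|\mathcal B|,\qquad \Delta:=\operatorname{val}(\mathcal B)-ah(p_A)\ge\beta(a+b).\tag{4}$$

So $\mathcal A$ is the larger set, while $\mathcal B$ is the more valuable one. This is the only place where we use that $F$ is not logistic.

Fix integers $k\le n$ and $n\le T\le2^n$. View $(\mathcal A\times\mathcal B)^k$ as the set of root-to-leaf *paths* of a tree of depth $k$, whose edges are pairs in $\mathcal A\times\mathcal B$. Put

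$$\mu=\frac{2K\log(nT)}{|\mathcal A|}\le\frac1{|\mathcal B|}.$$

Define two random sets of paths.

* **The set $Y$.** Give each internal node an independent uniform label in $\mathcal A$. A path belongs to $Y$ if the $\mathcal A$-part of each of its edges equals the label of the node that the edge leaves.
* **The set $X$.** Mark each edge independently with probability $\mu$. A path belongs to $X$ if it has at most $\log T$ unmarked edges.

In $Y$ the follower's freedom lies in the $\mathcal B$-parts. In $X$ it lies mostly in the $\mathcal A$-parts, where it is worth less. Nevertheless, small patterns that occur in $Y$ also tend to occur in $X$.

**Lemma 3.3** (Domination). *Take finitely many disjoint trees. Let $\mathbf X$ be the union of independent copies of $X$, one in each tree, and define $\mathbf Y$ likewise. Let $\mathcal C$ be a family of sets of at most $T$ paths. If $\mathbf Y$ contains a member of $\mathcal C$ with probability at least $2^{-s}$, then $\mathbf X$ contains one with probability at least $\mu^s/2$.*

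*Proof.* Condition on $\mathbf Y$ containing a member, and let $C$ be the first such member. At each internal node used by $C$, select an outgoing edge that carries the most paths of $C$. Let $\Lambda$ be the set of selected edges, so that $|\Lambda|\le nT$.

Following an unselected edge at least halves the number of remaining paths of $C$. Each path of $C$ therefore has at most $\log T$ unselected edges. Consequently, if $\Lambda$ is entirely marked, then $C\subseteq\mathbf X$.

The edges of $\Lambda$ leave distinct nodes, and each edge determines the label of its node. Under our conditioning, it follows that

$$\Pr[S\subseteq\Lambda]\le2^s|\mathcal A|^{-|S|}\quad\text{for every }S.$$

Let $S_0$ be a largest set with $\Pr[S_0\subseteq\Lambda]\ge(2/|\mathcal A|)^{|S_0|}$. Such a set exists because the empty set qualifies, and the last display gives $|S_0|\le s$.

Condition further on $S_0\subseteq\Lambda$. By maximality, $\Lambda\setminus S_0$ satisfies Theorem 2.3 with $\delta=2/|\mathcal A|$. Some possible value of $\Lambda\setminus S_0$ is thus entirely marked with probability at least $1/2$. Independently, $S_0$ is entirely marked with probability at least $\mu^s$. □

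### 3.2 A Switching Lemma

Put $J=\lceil2T/\mu\rceil$ and $m=\lceil\log(8nT)\rceil$. We define a random *encoder*, whose input is a vector $f$ of bits called *flags*. All random choices below are independent.

1. Each flag $i$ has its own tree, with sets $X_{i,1},\dots,X_{i,J}$ and $Y_i$. Let $Z(f)$ be the union of all the $X_{i,j}$ and of those $Y_i$ with $f_i=1$.
2. Each pair consisting of a path and an $m$-bit suffix is *kept* with probability $1/(4T)$.

The output $\operatorname{Enc}(f)$ has one bit for each flag and each string of length $k(a+b)+m$. This bit is $1$ exactly when the string is a kept pair in that flag's tree and its path lies in $Z(f)$. Once the encoder is fixed, each output bit is determined by a single flag.

**Lemma 3.4** (Switching). *Suppose that the output has at most $2^n$ bits, that $w\ge n$, and that $w^7\le T$. For every DNF $\Phi$ of width $w$ there is a decision tree of depth $w^7$ in the flags, depending only on $\Phi$ and the encoder, with the following property. For each fixed $f$, the tree outputs $\Phi(\operatorname{Enc}(f))$ with probability at least $1-2^{1-2w}$.*

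*Proof.* Put $s=5w^3$. We first handle searches without negations, and then add negations.

**Step 1: the search procedure.** Fix an ordered list of sets of at most $w$ paths. The following procedure finds the first member contained in $Z=Z(f)$.

Treat all unread flags as $1$, and take the first member contained in the resulting set. Read the flags of the at most $w$ trees that it meets. Stop if the member is contained in $Z$. Otherwise record a *failure* and repeat. If there is no candidate, report that no member is contained in $Z$.

We claim that

$$\Pr[\text{more than }sw\text{ failures}]\le3\cdot2^{-s}.\tag{5}$$

Call a tree *off* if its flag is $0$. Call a member *early* if it precedes every member contained in $Z$. For a set $U$ of paths in off trees, let $\mathcal E(Z,U)$ be the following event: there are $sw+1$ early members $C$ whose remainders $C\setminus Z$ are contained in $U$, and no two of these remainders meet the same tree. The remainder of an early member is always nonempty.

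Let $\mathbf Y$ be the union of the $Y_i$ over off trees. A failed candidate is early. Its remainder lies in $\mathbf Y$, within trees that had not been read before. Thus $sw+1$ failures imply $\mathcal E(Z,\mathbf Y)$.

**Step 2: proof of (5).** Let $\mathbf X$ consist of one additional independent copy of $X$ in each off tree. We first show that

$$\Pr[\mathcal E(Z,\mathbf X)]\le(w/J)^s.\tag{6}$$

Generate $(Z,\mathbf X)$ in two stages. First draw everything in the trees with flag $1$, and draw $J+1$ copies of $X$ in each off tree. Then choose, uniformly in each off tree, which copy is left out of $Z$ and assigned to $\mathbf X$.

Condition on the first stage. Run the analogous search that reads these choices, using $Z\cup\mathbf X$ in unread trees and $Z$ in read trees. A candidate's path in an unread off tree belongs to some copy, and it can be lost only if that copy is left out. Each candidate therefore fails with conditional probability at most $w/(J+1)$. So $s$ failures occur with probability at most $(w/J)^s$.

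Suppose that fewer than $s$ failures occur. At the start of the last iteration, fewer than $sw$ trees have been read, and no early member is contained in the current set. Every early remainder contained in $\mathbf X$ must then meet a read tree. This rules out $\mathcal E(Z,\mathbf X)$ and proves (6).

Both $\mathbf X$ and $\mathbf Y$ are independent of $Z$. For fixed $Z$, the event $\mathcal E(Z,U)$ says that $U$ contains a member of a family of sets of size at most $(sw+1)w\le T$. Call $Z$ *bad* if $\Pr[\mathcal E(Z,\mathbf Y)\mid Z]\ge2^{-s}$. Lemma 3.3 and (6) give

$$\Pr[Z\text{ is bad}]\cdot\mu^s/2\le(w/J)^s\le(\mu/2)^s.$$

Hence $\Pr[\mathcal E(Z,\mathbf Y)]\le2\cdot2^{-s}+2^{-s}$, which proves (5).

**Step 3: negations.** Delete the contradictory terms of $\Phi$ and order the rest. We maintain a set $D$ of output bits known to equal $1$, initially empty.

In each round, consider the terms that have no negated variable in $D$. Find the first of them whose unnegated variables all equal $1$. This is a search as in Step 1, on a list determined by $D$ and the kept pairs. If there is no such term, output $0$. Otherwise read the term's variables, and output $1$ if the term is true. If it is false, add to $D$ its unnegated variables and its first negated variable that equals $1$. Then start a new round. Any output of this procedure is correct.

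Put $t=2w$ and fix $Z$. Suppose that the first $t$ rounds find false terms $C_1,\dots,C_t$, with selected negated variables $e_1,\dots,e_t$. The $e_j$ are distinct, and $e_j$ is not an unnegated variable of $C_i$ for any $i\le j$. Remove $e_1,\dots,e_t$ from the set of kept pairs, and record the position of each $e_i$ within $C_i$.

This encoding is injective. Suppose that a decoder has recovered the first $i-1$ rounds and restored $e_1,\dots,e_{i-1}$. The unnegated variables of $C_i$ are then all $1$. No earlier term has become a candidate, because pairs have only been removed. The decoder therefore identifies $C_i$, and from it $e_i$.

Removing $t$ pairs multiplies the probability of a kept set by $(4T-1)^t$. Hence $t$ false terms are found with probability at most $(w/(4T-1))^t\le2^{-2w}$.

**Step 4: truncation.** During the first $t$ rounds, $|D|\le2w^2$. So $D$ has at most $(2^n+1)^{2w^2}\le2^{4w^3}$ possible values. Fix the kept pairs and apply (5) to each possible list. Except with probability $3\cdot2^{-w^3}\le2^{-2w}$, none of these searches has more than $sw$ failures.

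Outside the two exceptional events, the procedure reads at most $2w((sw+1)w+w)\le w^7$ flags. Truncating it at that depth gives the required tree. □

### 3.3 Proof of Theorem 3.1

**Parameters.** Let $\lambda=\min\{1/8,\ \beta/(4\sigma)\}$. Choose a sufficiently small constant $\nu\le\min\{\lambda/2,\ 1/C_0\}$. Then choose a sufficiently small constant $c\le\nu^2/7$. In particular, we require $c\log(1/c)\le1/4$, so that $c^d\ge n^{-1/4}$. Set

$$\ell=\lceil\nu^{-d}\log n\rceil,\qquad T=\lfloor2^{\nu^{2d}n/\log n}\rfloor,\qquad k_j=\Big\lfloor\frac{\lambda^jn}{a+b}\Big\rfloor\quad(1\le j\le d).$$

Then (4) holds, and both $a+b$ and $m$ are at most $\nu^dn\le\lambda^dn/2$. For $1\le j\le d$, define

$$N_j=k_j(a+b)+m,\qquad g_j=k_j\Delta,\qquad v_j=(k_1+\dots+k_j)\operatorname{val}(\mathcal B).$$

Also put $g_0=\lceil\sigma\rceil n$ and $v_0=0$. Our choices give

$$N_j\le2\lambda^jn,\qquad g_j\ge\beta\lambda^jn/2,\qquad g_{j-1}\ge\sigma N_j.\tag{7}$$

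Finally, let

$$M=2^{m+2}J(n+1)^{k_1}|\mathcal B|^{\log T},\qquad E=\sigma n^{3/4}(\ln M)^{1/4}.$$

Each of $m$, $\log J$, $k_1\log n$ and $b\log T$ is $O(\nu^dn)$, with a constant independent of $\nu$ and $d$. Hence $E=O(\nu^{d/4}n)$. For sufficiently small $\nu$, it follows that

$$dE+\sigma m\le g_d/4.\tag{8}$$

**The instances.** Start with a vector $f^{(d)}$ of $2^m$ flags. It is either zero or a uniformly random unit vector. For $j=d,\dots,1$, put $f^{(j-1)}=\operatorname{Enc}_j(f^{(j)})$, using independent encoders with trees of depth $k_j$.

The entries of $f^{(0)}$ are indexed by strings $x'$ of length $m+\sum_jN_j\le n-1$. Unused locations add the same constant to both values in Lemma 2.2, so we ignore them. Set

$$\phi(1,x')=-g_0\big(1-f^{(0)}(x')\big).$$

Let $\phi(0,\cdot)$ be an integer constant whose value $A_0$ is within $1$ of $v_d-g_d/2$. All these numbers are $O(n)$.

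With probability $1-o(1)$, the encoders have the following two properties.

* In every copy of $X$, at most $n$ marked edges share a starting node and an $\mathcal A$-part. Since $\mu|\mathcal B|\le1$, this fails with probability at most $dJ2^n/n!$.
* Every path has a kept suffix. This fails with probability at most $d2^ne^{-2n}$.

**The values.** Assume these two properties. Each flag of $f^{(j)}$ is indexed by a prefix, and so has a continuation value $W$. We claim that

$$v_j\le W\le v_j+jE\ \text{ if the flag is }1,\qquad W\le v_j-g_j+jE\ \text{ if it is }0.\tag{9}$$

This holds for $j=0$. For the induction step, $W$ is the value of a problem on $N_j$ bits whose terminal utilities are the values at level $j-1$.

If the flag is $1$, the follower can stay in $Y$ and finish with a prescribed kept suffix. Forced bits contribute zero, and each $\mathcal B$-part contributes $\operatorname{val}(\mathcal B)$. This proves the lower bound.

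For the upper bounds, subtract $v_{j-1}+(j-1)E$ from the terminal utilities. The result is at most $0$ on pairs whose path lies in $Z$, and at most $-g_{j-1}$ elsewhere. We bound it by a maximum of at most $M$ utilities, of three kinds.

1. The first is the constant $-g_{j-1}$. Its value is at most $-g_{j-1}+\sigma N_j\le0$.
2. For each copy of $X$, assign a code to each of its paths. At a marked edge, record its rank among the marked edges with the same starting node and $\mathcal A$-part. At an unmarked edge, record its $\mathcal B$-part. There are at most $(n+1)^{k_j}|\mathcal B|^{\log T}$ codes. Take one set for each copy, code and suffix. Within such a set, the $\mathcal B$-parts and the suffix are determined by earlier bits, so they contribute zero to (3). Each $\mathcal A$-part contributes at most $ah(p_A)$ by concavity. The value is thus at most $k_jah(p_A)=k_j\operatorname{val}(\mathcal B)-g_j$.
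3. If the flag is $1$, also take $Y$ followed by each fixed suffix. Each of these sets has value $k_j\operatorname{val}(\mathcal B)$.

Lemma 2.1 now proves (9).

By (8) and (9), $A_1\ge v_d$ if $f^{(d)}$ is a unit vector, and $A_1\le v_d-3g_d/4$ if it is zero. For sufficiently small $c$, (7) gives $g_d/4-1>\sigma+2c^dn$. By Lemma 2.2, the sign of any $c^dn$-optimal strategy distinguishes the two cases.

**Depth reduction.** Suppose that a $d$-alternating algorithm computes this sign in time $w_0=\lfloor2^{c^dn/\log n}\rfloor\ge n$. As a function of $f^{(0)}$, it is a circuit with $d$ layers of AND and OR gates above decision trees of depth $w_0$. Each layer has at most $2^{w_0}$ gates. Put $w_j=w_0^{7^j}$, so that $w_d\le T$.

At stage $j$, each lowest gate, or its negation, is a DNF of width $w_{j-1}$ in $f^{(j-1)}$. Use Lemma 3.4 to replace it by a decision tree of depth $w_j$ in $f^{(j)}$. The DNF depends only on encoders with index below $j$, and $f^{(j)}$ depends only on those with index above $j$ and on the top flags. Both are therefore independent of $\operatorname{Enc}_j$, as the lemma requires. The total error probability is at most $d2^{w_0}2^{1-2w_0}=o(1)$.

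After $d$ stages we have a decision tree of depth at most $T$ in $f^{(d)}$, depending only on the encoders. With probability at least $1-T/2^m=1-o(1)$, it gives the same answer on the zero vector and on a random unit vector. The algorithm gives different answers with probability $1-o(1)$. This is a contradiction. □

### 3.4 Proof of Theorem 3.2

**A static representation.** Let $\Gamma$ denote a standard Gumbel variable shifted to have mean zero. For $\alpha\in[0,1]$, define

$$C_\alpha=\alpha\ln\sin(\alpha\pi U)+(1-\alpha)\ln\sin((1-\alpha)\pi U)-\ln\sin(\pi U)+(1-\alpha)\Gamma'.$$

Here $U$ and $U'$ are independent and uniform on $(0,1)$, the variable $\Gamma'$ is $-\ln\ln(1/U')$ minus its mean, and $0\ln0=0$.

For $0<\alpha<1$, Kanter's formula [10] says that $C_\alpha$ is a centered version of $\alpha\ln S$, where $\mathbb Ee^{-zS}=e^{-z^\alpha}$. Since $\mathbb E\exp(-Se^{-z/\alpha})=\exp(-e^{-z})$, we obtain Cardell's identity [3]: for independent $\Gamma$, the sum $C_\alpha+\alpha\Gamma$ has the law of $\Gamma$. The cases $\alpha=0$ and $\alpha=1$ are immediate.

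Put $\tau_{n+1}=0$. Give each prefix $v$ of length $t\ge1$ an independent perturbation $c(v)$ distributed as $\tau_tC_{\tau_{t+1}/\tau_t}$. Define

$$M(x)=V_x(r),\qquad M(v)=\max_{i\in\{0,1\}}\{c(vi)+M(vi)\}.$$

By backward induction, $M(v)$ has the law of $W(v)+\tau_{|v|+1}\Gamma$. Indeed, adding $c(vi)$ raises the Gumbel scale to $\tau_{|v|+1}$, and taking the maximum of two independent Gumbel variables performs the logistic step (1). Therefore

$$L(r)=\mathbb E\max_x\Big\{V_x(r)+\sum_tc(x_{\le t})\Big\}.\tag{10}$$

**A short seed.** Round $U$ and $U'$ to midpoints of a grid of mesh $2^{-\ell}$, and round $C_\alpha$ to $\ell$ binary places. Uniformly in $\alpha$, the partial derivatives of $C_\alpha$ are $O(1/\min\{U,1-U\})$ and $O(1/\min\{U',1-U'\})$. So the rounded value is $O(\ell)$, and the mean absolute rounding error is $O(\ell2^{-\ell})$. Summing over all prefixes, (10) changes by $O(2^n\tau_1\ell2^{-\ell})$.

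For fixed $r$, the rounded maximum is computed by a read-once branching program that reads the perturbations in depth-first order. Its state consists of the random bits on the current path, the best leaf so far, and the random bits on that leaf's path. This takes $s=O(n\ell)$ bits, regardless of $r$.

For $s\ge n$, Nisan's generator [16] produces $2^{n+1}$ blocks of $s$ bits from a seed of $O(sn)$ bits. Each block is computable from the seed in polynomial time. For any read-once branching program with $2^s$ states, the law of the final state is within total variation $2^{-s}$ of its law under uniform input.

Let $\hat c$ be the perturbations obtained from this generator, and let $\hat L$ be the corresponding version of (10). The perturbed maximum is always within $O(n\tau_1\ell)$ of $\max_xV_x(r)$. Hence a choice $\ell=O(n+\log(2+\tau_1/\varepsilon))$ gives $|\hat L(r)-L(r)|\le\varepsilon/4$ for every $r$.

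**Optimization.** The function $\hat L$ is convex, and the vector $\theta(x)$ in Algorithm 1 is an unbiased subgradient of it. Each maximizer is found with polynomially many NP queries. The standard bound for projected stochastic subgradient descent gives

$$\mathbb E\hat L(\bar r)-\min\hat L\le2GR/\sqrt I\le\varepsilon/2.$$

Replacing $\hat L$ by $L$ costs at most another $\varepsilon/2$. □

## 4 BEYOND NP ORACLES

We now show that the difficulty of a non-logistic law depends on its tails.

**Definition 4.1** (Regular law). A symmetric law of finite variance is *regular* if it satisfies three conditions.

1. $Q$ is continuously differentiable on $(0,1)$, with $Q'<0$. Its *local scale* is $\tau(p)=-p(1-p)Q'(p)$.
2. The *tail index* $\gamma=\lim_{p\to0}\ln\tau(p)/\ln(1/p)$ exists and is finite.
3. In time $\operatorname{poly}(1/\delta)$, one can compute $Q$ on $[\delta,1-\delta]$ to within $\delta$, and the extrema of $\tau$ on that interval to within a factor of $2$.

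The local scale is constant for the logistic law. It varies by at most a factor of $2$ for the Laplace law. For the Gaussian it is $\Theta(1/\sqrt{\log(1/p)})$ on $(0,1/2]$. These three laws have $\gamma=0$. The uniform law has $\gamma=-1$, and Student's $t$ with $k>2$ degrees of freedom has $\gamma=1/k$. In each of these examples, $\gamma$ is the usual extreme value index.

**Theorem 4.2** (Tail index zero). *Let $F$ be regular with $\gamma=0$, and let $\varepsilon/n$ be at most a sufficiently small constant. Put $\zeta=(\varepsilon/n)^3$, and let $\rho=\zeta^{-o(1)}$ be the ratio of the maximum to the minimum of $\tau$ on $[\zeta,1-\zeta]$. A black-box algorithm finds an $\varepsilon$-optimal strategy in polynomial time with $O(\rho\log(n/\varepsilon))$ alternations.*

**Theorem 4.3** (Nonzero tail index). *Let $F$ be regular with $\gamma\ne0$. Finding a $1$-optimal strategy is PSPACE-hard, even with one reward parameter and an explicit quadratic $\phi$ with polynomially bounded coefficients. For every regular law, an $\varepsilon$-optimal strategy can be found in polynomial space.*

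For Laplace shocks and constant $\varepsilon$, Theorems 3.1 and 4.2 give the tight black-box bound of $\Theta(\log n)$ alternations. Theorem 4.2 also shows that Theorem 4.3 cannot extend to $\gamma=0$, unless all of PSPACE is decidable in polynomial time with $n^{o(1)}$ alternations. Quadratic utilities are the form used for Avicaching in [12].

### 4.1 Proof of Theorem 4.2

**Comparison with entropy.** Compute bounds $\tau_-\le\tau\le\tau_+$ on $[\zeta,1-\zeta]$ that are tight up to constant factors. We may then take $\rho=\tau_+/\tau_-$.

Let $\tilde h$ equal $h$ on this interval. Extend it to $[0,1]$ with matching derivatives by solving $-p(1-p)\tilde h''(p)=\tau(\zeta)$. Using (2) and $|Q(\zeta)|\le\sigma/\sqrt\zeta$, we get

$$\|h-\tilde h\|_\infty=O(\sigma\sqrt\zeta+\tau_+\zeta)=O(\sqrt\zeta).$$

Fix $r$, and let $\tilde\Psi$ be the functional in (3) with $u=V(r)$ and with $\tilde h$ in place of $h$. For a policy $q$ whose conditional probabilities $q_t$ lie in $[\zeta,1-\zeta]$, define

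$$U_q(x)=u(x)+\sum_t\big[h(q_t)+(x_t-q_t)Q(q_t)\big].$$

For any policy $\pi$,

$$\mathbb E_\pi U_q-\tilde\Psi(\pi)=\mathbb E_\pi\sum_t\big[\tilde h(q_t)+(\pi_t-q_t)\tilde h'(q_t)-\tilde h(\pi_t)\big].$$

We have $\tau_-\le\tilde h''/H''\le\tau_+$. Taylor's formula and the chain rule for KL divergence therefore give

$$\tau_-\mathrm{KL}(\pi\|q)\le\mathbb E_\pi U_q-\tilde\Psi(\pi)\le\tau_+\mathrm{KL}(\pi\|q).\tag{11}$$

**Contraction.** Let $q^+(x)=q(x)e^{(U_q(x)-A)/\tau_+}$, where $A$ normalizes the distribution. For every $\pi$,

$$\mathbb E_\pi U_q=A+\tau_+\big[\mathrm{KL}(\pi\|q)-\mathrm{KL}(\pi\|q^+)\big].$$

The upper bound in (11), at $\pi=q^+$, gives $\tilde\Psi(q^+)\ge A$. The lower bound, at a maximizer $\pi^*$ of $\tilde\Psi$, then gives

$$0\le\tilde\Psi(\pi^*)-\tilde\Psi(q^+)\le(\tau_+-\tau_-)\mathrm{KL}(\pi^*\|q)-\tau_+\mathrm{KL}(\pi^*\|q^+).\tag{12}$$

Start from the uniform policy. At each iteration, estimate each conditional probability of $q^+$ by some $\hat p\in[0,1]$ with error at most $\zeta$. Use $(\hat p+2\zeta)/(1+4\zeta)$ as the conditional probability of the next policy.

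These numbers lie in $[\zeta,1-\zeta]$, and the next policy is pointwise at least $e^{-4n\zeta}q^+$. By (12), after $j$ iterations,

$$\mathrm{KL}(\pi^*\|q)\le ne^{-j/\rho}+4\rho n\zeta.$$

Applying (12) once more, $q^+$ falls short of the optimum of $\Psi_u$ by at most

$$\tau_+\big(ne^{-j/\rho}+4\rho n\zeta\big)+O(n\sqrt\zeta).$$

Both $\tau_+$ and $\rho$ are $\zeta^{-o(1)}$. So this is at most $\varepsilon/4$ for some $j=O(\rho\log(n/\varepsilon))$.

**The leader.** By (3), the vector $g=\mathbb E_{q^+}\theta(x)$ satisfies

$$L(r')\ge L(r)+g^T(r'-r)-\varepsilon/4\quad\text{for all }r'.$$

An estimate of $g$ to within $\varepsilon/(8R)$ is therefore an $\varepsilon/2$-subgradient on the leader's box. Projected subgradient descent finds an $\varepsilon$-optimal strategy from $\lceil4GR/\varepsilon\rceil^2$ such estimates.

**Counting alternations.** The policies are evaluated on demand and are never written out. Given an oracle for the conditional probabilities of $q$, the weights $q(x)e^{U_q(x)/\tau_+}$ are computable to inverse-polynomial relative error in polynomial time. The conditional probabilities of $q^+$ are ratios of sums of these weights. The coordinates of $g$ are handled in the same way, after splitting $\theta$ into positive and negative parts. By Section 2.3, each iteration thus defines a single-valued function computable with $O(1)$ alternations relative to the previous one.

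To compose the iterations, guess all oracle answers on a computation path and universally choose one answer to verify. This costs $O(1)$ further alternations and leaves a single call to the previous level. The length of that call does not grow with the level. Hence both the running times and the numbers of alternations add over the $j$ levels. The outer descent is one more polynomial-time oracle computation and is treated in the same way. □

### 4.2 Proof of Theorem 4.3

For the space bound, evaluate (1) by depth-first search, maximizing $(1-p)W(v0)+pW(v1)+h(p)$ over a fine grid of $p$. This computes a near-optimal policy and its mean of $\theta$ in polynomial space. The outer descent of Section 4.1 then applies.

For hardness, consider a circuit $C(y_1,\dots,y_k)$ whose inputs are set in order. Odd inputs are chosen to maximize the acceptance probability, and even inputs are fair coins. By Shamir's public-coin protocol [22], it is PSPACE-hard to distinguish acceptance probability at least $2/3$ from at most $1/3$. Put $\eta=1/(24k)$.

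We represent each $y_i$ by a *block* of locations with a common cost $z$ per visit. Suppose that the continuation value is $A$ when $y_i=0$ and $B$ when $y_i=1$. We seek a scale $\Delta$ and two blocks with the following property. Whenever $|A-B|\le\Delta$, their values are within $\eta\Delta$ of a constant plus $\max\{A,B\}$ and of a constant plus $(A+B)/2$, respectively. The block lengths, the costs, $\Delta$ and $1/\Delta$ will all be polynomially bounded.

**An averaging block.** Take $m$ locations, and let $y_i$ be the parity of the number of visits. Suppose that on $[z-\Delta,z+\Delta]$ the function $1-F$ lies in $[p,1-p]$ and the density is at most $\kappa p$.

Let $w_j^0$ and $w_j^1$ be the values at the two parities when $j$ locations remain. Put $d_j=w_j^1-w_j^0$ and $g(t)=\mathbb E(t+\xi)_+$. Then

$$w_{j+1}^0=w_j^0+g(d_j-z),\qquad w_{j+1}^1=w_j^1+g(-d_j-z).$$

Since $g'(t)=1-F(-t)$, we have $|d_{j+1}|\le(1-2p)|d_j|$. At each step, the mean of the two values increases by $g(-z)$ plus an error in $[0,\kappa pd_j^2/2]$. Summing these errors gives

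$$\Big|w_m^0-mg(-z)-\frac{A+B}2\Big|\le\frac{\kappa\Delta^2}4+\frac{\Delta e^{-2pm}}2.$$

It therefore suffices to have $\kappa\Delta\le\eta$ and $m=\lceil\ln(2/\eta)/p\rceil$.

**The case $\gamma>0$.** A single location of cost zero computes the maximum with error at most $\sigma$. We take $\Delta=\lceil\sigma\rceil/\eta$.

For small $p$, we have $\tau\ge p^{-\gamma/2}$ on $[p,3p]$. The density at $Q(s)$ is $s(1-s)/\tau(s)$. On $[Q(3p),Q(p)]$ it is therefore at most $\kappa p$, where $\kappa=3p^{\gamma/2}$. It follows that this interval extends at least $1/\kappa$ on each side of $Q(2p)$. Choose an inverse-polynomial $p$ with $\kappa(\Delta+1)\le\eta$, and choose $z$ within $1$ of $Q(2p)$. This gives the averaging block.

**The case $\gamma<0$.** For the averaging block, take $z=0$, $p=1/4$, a constant $\kappa$, and $\Delta$ a small constant multiple of $\eta$.

Integrating $Q'$ shows that the shocks have a finite upper endpoint $\omega$, with $\omega-Q(p)\le p^{|\gamma|/2}$ for small $p$. We can therefore choose an inverse-polynomial $p$ and compute a cost $z$ with

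$$\omega\le z\le Q(p)+\eta\Delta/2.$$

For the maximum block, take $\lceil\ln(2/\eta)/p\rceil$ locations, and set $y_i=1$ if any of them is visited. No visit earns a positive net shock, so the value is at most $\max\{A,B\}$. Never visiting earns $A$. Visiting only the first location with $\xi\ge Q(p)$ earns at least $B-\eta\Delta$ in expectation.

**The reduction.** Concatenate the $k$ blocks, and compare the terminal utilities $\Delta C(y)$ and $\Delta/2$. In both cases, the two continuation values after a block differ by at most $\Delta$, by monotonicity. The block errors therefore add up to at most $\Delta/24$ in each case. So the two values differ by at least $\Delta/12$, and the sign of their difference decides the instance.

Take $N=\lceil12(\sigma+3)/\Delta\rceil$ successive copies and add their utilities, which adds their values. Place a location $x_1$ in front. It selects the first terminal utility if $x_1=1$ and the second if $x_1=0$. Then $|A_0-A_1|\ge\sigma+3$.

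It remains to make the utility quadratic. Take a NAND circuit with $s$ gates that computes the $N$ outputs of $C$ from the visits, and append one location per gate. For a gate with inputs $a,b$ and output $1-c$, Rosenberg's polynomial [20]

$$ab-2ac-2bc+3c$$

is zero when the gate is correct and at least $1$ otherwise. Subtract these polynomials with a common weight of at least $N\Delta+s^2\sigma^2$, and replace each occurrence of $C$ by its output variable. The utility is now quadratic.

Completing the gates correctly earns the intended utility in expectation. An incorrect completion loses at least $s^2\sigma^2$ and recovers at most $\sum_t|\xi_t|$ from the appended shocks. The value therefore rises by at most

$$\mathbb E\Big(\sum_t|\xi_t|-s^2\sigma^2\Big)_+\le\frac{\mathbb E(\sum_t|\xi_t|)^2}{4s^2\sigma^2}\le\frac14.$$

Lemma 2.2, with $\varepsilon=1$ and a polynomially bounded $R$, completes the reduction. □

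## 5 CONCLUSION

For sequential followers with i.i.d. shocks of mean zero and finite positive variance, we showed that polynomial-time black-box NP-oracle algorithms exist exactly when the shocks are logistic. Such algorithms extend to discounted logit followers. Every other law requires logarithmically many alternations in the black-box model, and regular laws of nonzero tail index make even explicit quadratic games PSPACE-complete. Two questions remain for Gaussian shocks: whether $O(\log n)$ alternations suffice, and how hard the game is for explicit quadratic utilities.
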